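\documentclass{IEEEtran}

\usepackage{cite}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\pp}{\mathrm{p}}
\newcommand{\ff}{\mathrm{f}}
\newcommand{\rmD}{\mathrm{D}}
\newcommand{\rmH}{\mathrm{H}}
\newcommand{\sfC}{\mathsf{C}}
\newcommand{\sfD}{\mathsf{D}}
\newcommand{\sfN}{\mathsf{N}}
\newcommand{\sfR}{\mathsf{R}}
\newcommand{\sfV}{\mathsf{V}}
\newcommand{\sfW}{\mathsf{W}}

\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\col}{col}
\DeclareMathOperator{\row}{row}
\DeclareMathOperator{\adj}{adj}

\begin{document}

\title{A Short Proof of Stability of Non-Minimal Modes\\
in Noise-Free Minimum-Norm ARX Representation}
\author{Claude}
\date{Autonomous unpublished manuscript}
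\maketitle

\begin{abstract}
An autoregressive with exogenous inputs (ARX) model has non-minimal modes when its horizon $N$ exceeds the order of the linear system that it describes.
Lee, Jo, Shim, D\"orfler, and Kim proved that these modes are stable when each output is fitted by the Moore-Penrose inverse, provided that the data are noise-free and satisfy a rank condition, and $N$ is at least the system order.
This note gives a short, self-contained proof of their theorem under the same assumptions.
The Moore-Penrose inverse performs one Gram-Schmidt step on the time shifts of the system's difference equation.
This yields the factorization of the ARX model and an orthogonality relation at once, and a classical Pythagorean argument then locates the modes.
Under these assumptions, the argument also gives the sharp bound $\cos(\pi/(N+1))$ on their moduli, and it extends to the predictor that uses all past outputs jointly.
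\end{abstract}

\begin{IEEEkeywords}
Data-driven control, ARX models, linear prediction.
\end{IEEEkeywords}

\section{Introduction}\label{sec:intro}

Sufficiently rich input-output data determine the trajectories of a linear time-invariant (LTI) system \cite{fundamental}, so its next output can be computed from a window of past samples by solving a linear equation \cite{DDsimul}.
The system order is rarely known, and the window is usually longer than necessary.
The resulting autoregressive with exogenous inputs (ARX) model is then non-unique and carries \emph{non-minimal modes}, which do not belong to the system and may be unstable.

Lee, Jo, Shim, D\"orfler, and Kim \cite[Theorem~1]{source} showed that the Moore-Penrose inverse avoids this instability.
Suppose that the data are noise-free and satisfy a rank condition, and that the horizon is at least the system order.
Then, for each output, the two ARX polynomials are those of the system times a common factor, and this factor is Schur stable.
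Their proof has two parts.
The first constructs a bijection between all ARX models that fit the data and all monic common factors \cite[Lemma~2]{source}, and uses it to turn the minimum-norm problem into an optimization over polynomials.
The second solves this optimization in degrees one and two by calculations with Toeplitz matrices, and reduces higher degrees to these two cases \cite[Lemmas~3 and~4, Appendix]{source}.
The passage to several outputs also invokes an identifiability theorem from \cite{identifiability}.

We know of no other proof of this theorem, but related problems have been studied for a long time.
For signals without inputs, the stability of the extraneous roots of the minimum-norm predictor goes back to Kumaresan \cite{Kumaresan}, and Usevich \cite[Section~4.3]{Usevich} derives it from the theory of orthogonal polynomials on the unit circle.
That the zeros of such polynomials lie in the open unit disk has several short proofs \cite{PakulaKay,Landau,VTK}; see also \cite[Section~1.7]{Simon}.
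For systems with inputs, Lai and Bernstein \cite[Proposition~6]{LaiBernstein} write the minimum-norm model of excess order as a projection of the true one.
Breukelman \emph{et al.} \cite{DDinv} prove a stability result for a different estimator, which reconstructs unknown inputs.
They block-triangularize its error dynamics, bound a compressed shift matrix, and exclude eigenvalues on the unit circle by a further argument.

We give a proof that needs neither part of the argument in \cite{source}.
The time shifts of the system's difference equation form a basis of the left kernel of the data matrix, and the Moore-Penrose inverse orthogonalizes the next shift against them.
The Gram-Schmidt coefficients \emph{are} the coefficients of the common factor.
Hence no parametrization of the ARX models and no cost function is required, and one application of the Pythagorean theorem treats every root, real or complex.
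This last step is not ours: it is the classical argument found in \cite{Landau,VTK,Simon}, applied to polynomials with vector coefficients.
The use of orthogonal polynomials in the input-free case is likewise found in \cite{Usevich}.
Our contribution is the direct reduction of the whole input-output theorem, factorization included, to that step.

Section~\ref{sec:pre} fixes the setting, and Section~\ref{sec:motiv} shows the idea on a first-order system.
The complete proof is in Section~\ref{subsec:proof}.
Section~\ref{subsec:impl} draws two further conclusions under the same assumptions: a sharp stability margin, and the stability of the non-minimal modes of the joint multi-output predictor, whose study was left open in \cite{source}.
Section~\ref{sec:concl} contains closing remarks.

\textit{Notations:}
We write $M^\dagger$, $M^*$, and $\adj(M)$ for the Moore-Penrose inverse, the conjugate transpose, and the adjugate of a matrix $M$.
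Its left kernel consists of the rows $v$ with $vM=0$.
Vertical stacking is denoted by $\col(\cdot)$, and $u(0:N):=\col(u(0),\ldots,u(N))$.
The shift $\sigma$ acts on sequences by $(\sigma u)(t):=u(t+1)$.

\section{Problem Setup and Preliminaries}\label{sec:pre}

We adopt the setting of \cite{source}.
The data are generated by
\begin{equation}\label{eq:sys}
    x(t+1)=Ax(t)+Bu(t),\quad y(t)=Cx(t)+Du(t),
\end{equation}
with $x(t)\in\R^n$, $u(t)\in\R^m$, and $y(t)\in\R^p$.
The pair $(C,A)$ is observable, but neither stability nor controllability is assumed.
For a horizon $N\geq 1$, the data matrices are
\begin{equation*}
    \rmD:=\col(U_\pp,U_\ff,Y_\pp,Y_\ff),\quad \rmH:=\col(U_\pp,U_\ff,Y_\pp).
\end{equation*}
Each column of $\rmD$ equals $\col(u(0:N),y(0:N))$ for some trajectory of \eqref{eq:sys}, and $U_\ff$ and $Y_\ff$ hold the samples at time $N$.

\begin{assumption}\label{assum}
    $N\geq n$ and $\rank(\rmH)=m(N+1)+n$.
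\end{assumption}

For $i\in\{1,\ldots,p\}$, let $C_i$, $D_i$, $Y_{\pp,i}$, and $Y_{\ff,i}$ consist of the rows of $C$, $D$, $Y_\pp$, and $Y_\ff$ that belong to the output $y_i$.
Put $\rmH_i:=\col(U_\pp,U_\ff,Y_{\pp,i})$.
The minimum-norm ARX representation of this output is
\begin{equation*}
    y_i(t+N)=\sum_{k=0}^{N}b_{k,i}^\top u(t+k)+\sum_{k=0}^{N-1}a_{k,i}\,y_i(t+k),
\end{equation*}
where
\begin{equation}\label{eq:coeff}
    \left[b_{0,i}^\top,\,\ldots,\,b_{N,i}^\top,\,a_{0,i},\,\ldots,\,a_{N-1,i}\right]:=Y_{\ff,i}\rmH_i^\dagger.
\end{equation}

Let $(A_{i,o},B_{i,o},C_{i,o},D_i)$ be the observable subsystem of $(A,B,C_i,D_i)$.
Its dimension $n_i\leq n$ is the rank of the observability matrix of $(C_i,A)$.
Its transfer function is $\sfN_i(z)/\sfD_i(z)$, where
\begin{align*}
    \sfD_i(z)&:=\det(zI-A_{i,o}),\\
    \sfN_i(z)&:=C_{i,o}\adj(zI-A_{i,o})B_{i,o}+\sfD_i(z)D_i.
\end{align*}
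These polynomials need not be coprime.
If $n_i=0$, then $\sfD_i=1$ and $\sfN_i=D_i$.

A difference equation in $u$ and $y_i$ is described by a polynomial row $\sfV(z)=\sum_{k=0}^N[\mu_k,\,\nu_k]z^k$, with $\mu_k\in\C^{1\times m}$ and $\nu_k\in\C$.
We list its coefficients in the order of the data,
\begin{equation*}
    \row(\sfV):=[\mu_0,\,\ldots,\,\mu_N,\,\nu_0,\,\ldots,\,\nu_N],
\end{equation*}
and use the Euclidean inner product $\langle\sfV,\sfW\rangle:=\row(\sfV)\row(\sfW)^*$ and its norm.
Multiplication by $z$ only moves the coefficients, so
\begin{equation}\label{eq:isometry}
    \lVert z\sfV\rVert=\lVert\sfV\rVert\quad\text{whenever }\deg\sfV<N.
\end{equation}

\section{Motivation}\label{sec:motiv}

Take the unstable system $y(t+1)=2y(t)+u(t)$, with $N=2$ and data satisfying Assumption~\ref{assum}.
Its difference equation is $\sfR(z)=[-1,\,z-2]$, which fits into the window in two positions:
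\begin{align*}
    \row(\sfR)&=[-1,\,0,\,0,\,-2,\,1,\,0],\\
    \row(z\sfR)&=[0,\,-1,\,0,\,0,\,-2,\,1].
\end{align*}
The second row predicts $y(2)$, while the first is a dependency among the rows of $\rmH$.
Thus $(z-\lambda)\sfR$ is an exact predictor for every real $\lambda$, and $\lambda$ is its non-minimal mode.
The shortest of these predictors is the one orthogonal to $\sfR$, for which
\begin{equation*}
    \lambda=\langle z\sfR,\sfR\rangle/\lVert\sfR\rVert^2=-1/3.
\end{equation*}
The inequality $\lvert\lambda\rvert<1$ can be seen without computing: $\lambda\sfR$ is a leg of a right triangle whose hypotenuse $z\sfR$ is exactly as long as $\sfR$.
The general proof uses the same triangle.

\section{Main Results}\label{sec:main}

We first prove the theorem of \cite{source}, for any number of inputs and outputs, and then record what else the proof gives.

\subsection{Stability of Non-Minimal Modes}\label{subsec:proof}

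Let Assumption~\ref{assum} hold, fix $i$, and set
\begin{equation*}
    d:=N-n_i,\qquad \sfR(z):=[-\sfN_i(z),\,\sfD_i(z)].
\end{equation*}
Since $\sfD_i$ is monic of degree $n_i$ and $\deg\sfN_i\leq n_i$, we can define real rows $r_0,\ldots,r_d$ by
\begin{equation}\label{eq:rk}
    \row(z^k\sfR)=\begin{cases}
        [r_k,\,0], & 0\leq k<d,\\
        [r_d,\,1], & k=d.
    \end{cases}
\end{equation}

\begin{lemma}\label{lem:basis}
    Under Assumption~\ref{assum}, $r_d\rmH_i=-Y_{\ff,i}$, and the rows $r_0,\ldots,r_{d-1}$ form a basis of the left kernel of $\rmH_i$.
\end{lemma}

\begin{proof}
    The state $x_o$ of the observable subsystem satisfies $(\sigma I-A_{i,o})x_o=B_{i,o}u$.
    Applying $C_{i,o}\adj(\sigma I-A_{i,o})$ and using $C_{i,o}x_o=y_i-D_iu$ gives $\sfD_i(\sigma)y_i=\sfN_i(\sigma)u$.
    At times $k=0,\ldots,d$, on the trajectories in the data, this reads $\row(z^k\sfR)\col(\rmH_i,Y_{\ff,i})=0$.
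    Hence $r_d\rmH_i=-Y_{\ff,i}$, and $r_k\rmH_i=0$ for $k<d$.
    The rows $r_0,\ldots,r_{d-1}$ are independent because the $z^k\sfR$ have distinct degrees.

    It remains to count dimensions.
    Let $X$ collect the initial states of the trajectories in the data, and let $Z:=\col(X,U_\pp,U_\ff)$.
    By \eqref{eq:sys}, each row of $\rmH$ is a combination of the $m(N+1)+n$ rows of $Z$, so Assumption~\ref{assum} forces $Z$ to have full row rank.
    Also by \eqref{eq:sys}, for some matrix $\mathcal{T}$,
    \begin{equation*}
        \rmH_i=\begin{bmatrix}0&I\\ \mathcal{O}&\mathcal{T}\end{bmatrix}Z,\quad
        \mathcal{O}:=\col(C_i,C_iA,\ldots,C_iA^{N-1}).
    \end{equation*}
    As $N\geq n$, we have $\rank(\mathcal{O})=n_i$, and so $\rank(\rmH_i)=m(N+1)+n_i$.
    Since $\rmH_i$ has $m(N+1)+N$ rows, its left kernel has dimension $d$.
\end{proof}

The following statement is \cite[Theorem~1]{source}.

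\begin{theorem}\label{thm:main}
    Let Assumption~\ref{assum} hold and let $i\in\{1,\ldots,p\}$.
    Then the coefficients \eqref{eq:coeff} satisfy
    \begin{equation}\label{eq:factor}
    \begin{aligned}
        z^N-\sum_{k=0}^{N-1}a_{k,i}z^k&=\sfC_i^\star(z)\sfD_i(z),\\
        \sum_{k=0}^{N}b_{k,i}^\top z^k&=\sfC_i^\star(z)\sfN_i(z)
    \end{aligned}
    \end{equation}
    for exactly one monic polynomial $\sfC_i^\star$ of degree $N-n_i$, and $\lvert\lambda\rvert<1$ for every root $\lambda$ of $\sfC_i^\star$.
\end{theorem}

\begin{proof}
    Right multiplication by $\rmH_i\rmH_i^\dagger$ subtracts from a row its orthogonal projection onto the left kernel of $\rmH_i$.
    By Lemma~\ref{lem:basis}, there are thus real numbers $c_k$ such that
    \begin{equation*}
        -Y_{\ff,i}\rmH_i^\dagger=r_d\rmH_i\rmH_i^\dagger=r_d-\sum_{k<d}c_kr_k,
    \end{equation*}
    and this row is orthogonal to $r_0,\ldots,r_{d-1}$.
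    Put $\sfC_i^\star(z):=z^d-\sum_{k<d}c_kz^k$ and $\sfW:=\sfC_i^\star\sfR$.
    By \eqref{eq:rk},
    \begin{equation*}
        \row(\sfW)=[-Y_{\ff,i}\rmH_i^\dagger,\,1],\qquad
        \sfW\perp z^k\sfR\quad(0\leq k<d).
    \end{equation*}
    The first relation is \eqref{eq:factor}, and $\sfC_i^\star$ is unique because $\sfD_i\neq 0$.

    Now let $\lambda\in\C$ be a root of $\sfC_i^\star$.
    Then $\sfV:=\frac{\sfC_i^\star(z)}{z-\lambda}\,\sfR$ is a complex combination of the $z^k\sfR$ with $k<d$, so $\deg\sfV<N$ and $\sfW\perp\sfV$.
    Since $z\sfV=\sfW+\lambda\sfV$, equation \eqref{eq:isometry} and the Pythagorean theorem give
    \begin{equation}\label{eq:pyth}
        \lVert\sfV\rVert^2=\lVert z\sfV\rVert^2=\lVert\sfW\rVert^2+\lvert\lambda\rvert^2\lVert\sfV\rVert^2.
    \end{equation}
    As $\sfW\neq 0$, we conclude that $\lvert\lambda\rvert<1$.
\end{proof}

Uncontrollable modes, repeated roots, and the cases $n_i=0$ and $d=0$ need no separate treatment.

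\subsection{Implications of the Proof}\label{subsec:impl}

Nothing below is needed for Theorem~\ref{thm:main}.
The first implication is a stability margin that depends only on the horizon.
The constant is the well-known numerical radius of the $N\times N$ shift matrix; see \cite{Haagerup}.

\begin{corollary}\label{cor:margin}
    Under Assumption~\ref{assum}, every root $\lambda$ of every $\sfC_i^\star$ satisfies
    \begin{equation}\label{eq:margin}
        \lvert\lambda\rvert\leq\cos\frac{\pi}{N+1}.
    \end{equation}
    For each $N\geq 2$, equality occurs for some system and data satisfying Assumption~\ref{assum}.
\end{corollary}

\begin{proof}
    From $z\sfV=\sfW+\lambda\sfV$ and $\sfW\perp\sfV$, we get $\lambda\lVert\sfV\rVert^2=\langle z\sfV,\sfV\rangle$.
    Let $s_k$ be the norm of the coefficient of $z^k$ in $\sfV$, and let $s:=\col(s_0,\ldots,s_{N-1})\neq 0$.
    By the Cauchy-Schwarz inequality,
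    \begin{equation}\label{eq:rayleigh}
        \lvert\lambda\rvert\,s^\top s\leq\sum_{k=1}^{N-1}s_{k-1}s_k=s^\top Js,
    \end{equation}
    where $J$ has entries $1/2$ next to the diagonal and zeros elsewhere.
    With $\theta:=\pi/(N+1)$, the eigenvalues of $J$ are $\cos(j\theta)$ for $j=1,\ldots,N$, with eigenvectors $\col(\sin(j\theta),\ldots,\sin(Nj\theta))$.
    This proves \eqref{eq:margin}.

    For equality, take $p=1$, $n=N-1$, $B=0$, $D=0$, data with $Z=I$, and an observable pair $(C,A)$ with
    \begin{equation*}
        \det(zI-A)=\sum_{k=0}^{N-1}\frac{\sin((k+1)\theta)}{\sin\theta}\,z^k.
    \end{equation*}
    Assumption~\ref{assum} holds, $d=1$, and $\sfV=[0,\,\det(zI-A)]$.
    The coefficients above are positive, so \eqref{eq:rayleigh} is an equality, and $Js=(\cos\theta)s$.
\end{proof}

The second implication concerns the joint predictor $Y_\ff\rmH^\dagger$.
We now allow $\nu_k\in\C^{1\times p}$ in the definition of $\row(\cdot)$, and apply it to polynomial matrices row by row.
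Define $\sfW=[-\beta,\,\alpha]$, with $\alpha(z)$ of size $p\times p$, by
\begin{equation*}
    \row(\sfW)=[-Y_\ff\rmH^\dagger,\,I_p].
\end{equation*}
The joint ARX representation is $\alpha(\sigma)y=\beta(\sigma)u$, and its modes are the roots of $\det\alpha$.

We use one textbook fact on coprime matrix fractions \cite[Chapter~6]{Kailath}: since $(C,A)$ is observable, there are polynomial matrices $P$, $L$, $E$, and $F$, with $P$ of size $p\times p$, such that
\begin{equation}\label{eq:coprime}
\begin{gathered}
    PC=L(zI-A),\qquad PE+LF=I_p,\\
    \det P=\det(zI-A).
\end{gathered}
\end{equation}

\begin{proposition}\label{prop:joint}
    Under Assumption~\ref{assum}, $\det\alpha(z)=c(z)\det(zI-A)$, where $c$ is a monic polynomial of degree $pN-n$ whose roots all satisfy \eqref{eq:margin}.
\end{proposition}

\begin{proof}
    Say that a polynomial matrix $\sfV$ is an \emph{annihilator} if $\sfV(\sigma)\col(u,y)=0$ on all trajectories of \eqref{eq:sys}.
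    By \eqref{eq:sys} and \eqref{eq:coprime}, $\sfR:=[-LB-PD,\,P]$ is an annihilator.
    By Lemma~\ref{lem:basis}, the rows of $Y_\ff$ lie in the row space of $\rmH$, so $\row(\sfW)\rmD=0$.
    The columns of $\rmD$ span all trajectories of length $N+1$, because $Z$ has full row rank.
    Hence $\sfW$ is also an annihilator.

    Write $\alpha=\sum_k\alpha_kz^k$.
    Taking $u=0$ gives $\sum_k\alpha_kCA^k=0$, so that
    \begin{equation*}
        Q:=\alpha P^{-1}L=\sum_k\alpha_kC(z^kI-A^k)(zI-A)^{-1}
    \end{equation*}
    is a polynomial matrix.
    So is $\Gamma:=\alpha P^{-1}=\alpha E+QF$.
    The annihilator $\sfW-\Gamma\sfR$ acts only on the input, which is arbitrary, and therefore $\sfW=\Gamma\sfR$.
    Since $\det\alpha$ is monic of degree $pN$, the factorization holds with $c:=\det\Gamma$.

    If $c(\lambda)=0$, choose a row $\eta\neq 0$ with $\eta\Gamma(\lambda)=0$.
    Then $\sfV:=\frac{\eta\Gamma(z)}{z-\lambda}\,\sfR$ is an annihilator with $(z-\lambda)\sfV=\eta\sfW\neq 0$.
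    Thus $\deg\sfV<N$, and $\row(\sfV)=[v,\,0]$ with $v\rmH=0$.
    It follows that $\rmH^\dagger v^*=0$, and hence $\eta\sfW\perp\sfV$.
    Therefore $\lambda\lVert\sfV\rVert^2=\langle z\sfV,\sfV\rangle$, and \eqref{eq:rayleigh} yields \eqref{eq:margin} as before.
\end{proof}

\section{Conclusions}\label{sec:concl}

For noise-free data satisfying Assumption~\ref{assum}, the minimum-norm ARX model of each output is the last shift of its difference equation, orthogonalized against the earlier shifts.
This fact gives the factorization in the theorem of \cite{source} and, through \eqref{eq:pyth}, the stability of the common factor.
The same orthogonality yields a sharp margin and covers the joint multi-output predictor.
Noisy data, which \cite{source} treats by a separate perturbation analysis, have not been considered here.

\end{document}
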